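# A Short Proof of the Strong Consistency Rate of the Nearest Neighbour Score Estimator

Claude

*Autonomous unpublished manuscript*

**Summary.** Let $f$ be a density with distribution function $F$ and quantile function $Q$, and put $J=(f'/f)\circ Q$. Suppose that $f$ is positive and twice differentiable on its supporting interval, and that $f$, $f''$, $F(1-F)f'/f^2$ and $(F(1-F))^2/f$ are bounded there. For $0<\varepsilon<1/5$, let $J_n$ be the nearest neighbour estimator of Csörgő and Révész (1986), formed with $[n^{4/5-2\varepsilon/3}]$ neighbours and a smooth, compactly supported window. We give an elementary proof that, for $0<\delta\le 5\varepsilon/18$,

$$\sup_{n^{-\delta}\le y\le 1-n^{-\delta}}|J_n(y)-J(y)|=O\big(n^{-1/5+\varepsilon}(\log n)^{1/2}\big)\quad\text{a.s.}$$

This contains their main theorem. The proof uses a binomial tail bound, one Taylor expansion and Riemann sums.

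## 1. Introduction

Let $X_1,X_2,\dots$ be independent random variables with distribution function $F$. We suppose that their density $f$ is positive and differentiable on an interval $(a,b)$, possibly unbounded, and is zero elsewhere. For $0<y<1$ put

$$Q(y)=F^{-1}(y),\qquad g(y)=f(Q(y)),\qquad J(y)=\frac{f'(Q(y))}{f(Q(y))}.$$

Then $-J$ is the score function of $f$, the Fisher information is $I(f)=\int_0^1J^2$, and

$$Q'=1/g,\qquad g'=J. \tag{1.1}$$

Estimates of $J$ are needed for adaptive rank procedures (cf. Hájek and Šidák, 1967; Beran, 1974).

Write $X_{1:n}<\dots<X_{n:n}$ for the order statistics. Given $1/2<\alpha<1$, let

$$k=[n^\alpha],\qquad m=[k/2],\qquad h=k/n,\qquad D_i=X_{i+m:n}-X_{i-m:n},$$

where $[\,\cdot\,]$ is the integer part. The ratio $D_i/h$ is essentially Siddiqui's (1960) estimator of $1/g(i/n)$. Csörgő and Révész (1986) estimate $J=g'$ by smoothing its reciprocal with the derivative of a window density $\lambda$ on $[-1,1]$:

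$$J_n(y)=\frac1k\sum_{i=m}^{n-m}\lambda'\Big(\frac{y-i/n}{h}\Big)\frac1{D_i}. \tag{1.2}$$

Terms of weight zero are omitted. Under regularity conditions on $F$ and $\lambda$ (cf. Remarks 2.1 and 3.1), they prove that

$$\sup_{n^{-\delta}\le y\le 1-n^{-\delta}}|J_n(y)-J(y)|=O\big(n^{-1/5+\varepsilon}(\log n)^{1/2}\big)\quad\text{a.s.} \tag{1.3}$$

whenever $0<\varepsilon<1/5$, $\alpha=4/5-2\varepsilon/3$ and $0<\delta<(5\varepsilon/18)\wedge(\varepsilon/12+1/40)$.

Their proof passes from $J$ to $J_n$ through three intermediate approximations and six lemmas. It also quotes three earlier results:

- a weighted law of the iterated logarithm for the uniform quantile process (Csörgő and Révész, 1978);
- an inequality for ratios of values of $g$, from the same paper;
- an exact almost sure limit for the maximal error of nearest neighbour density estimators, from their work on an invariance principle (Csörgő and Révész, 1982).

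We know of no different proof of (1.3). Score function estimators are also treated by Csörgő (1983) and by Burke and Horváth (1989), whose texts were not available to us. Viallon (2007) mentions them as a possible application of his functional limit laws for quantile processes.

The purpose of this note is to prove (1.3) directly, with no intermediate approximations and none of the three quoted results. We fix $y$ and show that $h/D_i$ follows the tangent line of $g$ at $y$ throughout the window. The weights in (1.2) then extract the slope of that line. The argument also allows some hypotheses to be dropped, among them the restriction $\delta<\varepsilon/12+1/40$.

## 2. Conditions and a Preliminary on Uniform Spacings

We make assumptions (a) on the distribution, (b) on the window and (c) on the exponents:

(a.1) $f$ is positive and twice differentiable on $(a,b)$, and $f$ and $f''$ are bounded there;

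(a.2) $F(1-F)|f'|/f^2$ is bounded on $(a,b)$;

(a.3) $(F(1-F))^2/f$ is bounded on $(a,b)$;

(b) $\lambda$ is a probability density which is zero outside $(-1,1)$, and its restriction to $[-1,1]$ has a Lipschitz derivative;

(c) $0<\varepsilon<1/5$, $\ \alpha=4/5-2\varepsilon/3$ and $0<\delta\le5\varepsilon/18$.

*Remark 2.1.* All of these follow from the hypotheses of Theorem 3.1 of Csörgő and Révész (1986). In their numbering, (a.1) follows from (a.i), (a.ii), (a.iv) and (a.vii), since a continuous $f$ with finite limits at $a$ and $b$ is bounded. Conditions (a.2) and (a.3) are their (a.iii) and (a.vi). Condition (b) follows from their (b.i) and (b.iii), and (c) is weaker than their (c). We do not use their tail condition (a.v) or the symmetry (b.ii) of $\lambda$.

The variables $U_j=F(X_j)$ are independent and uniform on $(0,1)$, and $X_{j:n}=Q(U_{j:n})$ for $1\le j\le n$. Put $U_{0:n}=0$. The following standard estimate is the only probabilistic fact we need.

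**Lemma 2.1.** *Almost surely, for all large $n$,*

$$\Big|U_{j+r:n}-U_{j:n}-\frac rn\Big|\le\frac{6(r\log n)^{1/2}}{n}\qquad\text{whenever } r\ge n^{1/2},\ \ 0\le j\le n-r. \tag{2.1}$$

*Proof.* Let $x=6(r\log n)^{1/2}$, so that $x<r$ for large $n$. If $B$ is binomial with mean $\mu\le2r$, then

$$Ee^{\theta(B-\mu)}\le e^{\mu(e^\theta-1-\theta)}\le e^{2r\theta^2},\qquad|\theta|\le1.$$

By Markov's inequality with $\theta=\pm x/(4r)$, each of the events $B\ge\mu+x$ and $B\le\mu-x$ has probability at most $e^{-x^2/(8r)}=n^{-9/2}$.

If $nU_{r:n}<r-x$, then at least $r$ of $U_1,\dots,U_n$ lie in $[0,(r-x)/n]$. If $nU_{r:n}>r+x$, which requires $r+x<n$, then fewer than $r$ lie in $[0,(r+x)/n]$. These counts are binomial with means $r-x$ and $r+x$. Hence

$$P\{|nU_{r:n}-r|>x\}\le2n^{-9/2}.$$

The gaps $d_l=U_{l:n}-U_{l-1:n}$, $1\le l\le n$, are jointly uniform on the simplex $\{d_l>0,\ \sum d_l<1\}$, and so are exchangeable. Thus $U_{j+r:n}-U_{j:n}$ has the law of $U_{r:n}$. There are at most $n^2$ pairs $(j,r)$, so (2.1) fails with probability at most $2n^{-5/2}$. The Borel–Cantelli lemma completes the proof. ∎

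*Remark 2.2.* The exponential bound is Chernoff's (1952). Its use for sample quantiles, together with a union bound, is in the manner of Bahadur (1966), and such bounds are now routine for nearest neighbour methods (cf. Portier, 2021). Exact limits for increments of uniform quantiles are given by Mason (1984) and Viallon (2007).

## 3. Consistency of the Estimators

Put

$$T_n=[n^{-\delta},1-n^{-\delta}],\qquad \rho=\Big(\frac{\log n}{k}\Big)^{1/2}.$$

The rate in (1.3) has the order of $\rho/h$, because $1-3\alpha/2=-1/5+\varepsilon$. Condition (c) gives $6\delta\le5\varepsilon/3=2-5\alpha/2$. Therefore, for $n\ge3$,

$$n^{6\delta}h^2\le n^{-\alpha/2}\le\rho\to0,\qquad\text{and in particular}\quad n^{2\delta}h\to0. \tag{3.1}$$

From now on $n$ is large and (2.1) holds. The constants in the $O$-terms depend only on $F$, $\lambda$, $\varepsilon$ and $\delta$.

**Lemma 3.1.** *Under (a.1)–(a.3) and (c), almost surely,*

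$$\frac h{D_i}=g(y)+J(y)\Big(\frac in-y\Big)+O(\rho), \tag{3.2}$$

*uniformly over $y\in T_n$ and integers $i$ with $|i/n-y|\le h$.*

*Proof.* We expand $g$, take the reciprocal, integrate, and take the reciprocal again. Both inversions use the rule

$$\big(1+z+O(\rho)\big)^{-1}=1-z+O(\rho)\qquad\text{if } z=O(n^\delta h), \tag{3.3}$$

which holds because $z^2=O(\rho)$ and $\rho\to0$, by (3.1).

Let $W=[y-2h,y+2h]$. Since $h=o(n^{-\delta})$, we have $u(1-u)\ge n^{-\delta}/4$ for $u\in W$. So (a.1)–(a.3) give, on $W$,

$$\frac Jg=O(n^\delta),\qquad\frac1g=O(n^{2\delta}),\qquad g''=\frac{f''\circ Q}{g^2}-g\Big(\frac Jg\Big)^2=O(n^{4\delta}). \tag{3.4}$$

Put $c=J(y)/g(y)=O(n^\delta)$. By Taylor's formula and (3.4),

$$\frac{g(u)}{g(y)}=1+c(u-y)+O(n^{6\delta}h^2),\qquad u\in W.$$

The remainder is $O(\rho)$ by (3.1), so (3.3) yields

$$g(y)Q'(u)=\frac{g(y)}{g(u)}=1-c(u-y)+O(\rho),\qquad u\in W. \tag{3.5}$$

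The points $(i\pm m)/n$ are within $3h/2$ of $y$. In particular $n^{1/2}\le i\pm m\le n$. Let $s=U_{i-m:n}$ and $t=U_{i+m:n}$, so that $D_i=Q(t)-Q(s)$. By (2.1) with $j=0$, the points $s$ and $t$ differ from $(i-m)/n$ and $(i+m)/n$ by at most

$$6(n^{-1}\log n)^{1/2}=6\rho h^{1/2}.$$

This is $o(h)$ because $\alpha>1/2$, so $[s,t]\subset W$. Also $ch^{1/2}\to0$ by (3.1), whence

$$c\Big(\frac{s+t}2-\frac in\Big)=O(\rho).$$

Finally, (2.1) with $j=i-m$ and $r=2m\in\{k-1,k\}$ gives $t-s=h(1+O(\rho))$. Integrating (3.5) over $[s,t]$, we obtain

$$\frac{g(y)D_i}{h}=\frac{t-s}{h}\Big(1-c\Big(\frac{s+t}2-y\Big)+O(\rho)\Big)=1-c\Big(\frac in-y\Big)+O(\rho).$$

Invert this by (3.3) and multiply by the bounded quantity $g(y)$. The result is (3.2). ∎

**Theorem 3.1.** *Under (a.1)–(a.3), (b) and (c), almost surely,*

$$\sup_{y\in T_n}|J_n(y)-J(y)|=O\Big(\frac{(\log n)^{1/2}}{n^{3\alpha/2-1}}\Big)=O\big(n^{-1/5+\varepsilon}(\log n)^{1/2}\big). \tag{3.6}$$

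*Proof.* Let $y\in T_n$. The points $v_i=(y-i/n)/h$ form a grid of mesh $1/k$. Only those in $[-1,1]$ contribute to (1.2), and we saw above that all their indices lie in the range of summation. By (b), the functions $\lambda'(v)$ and $v\lambda'(v)$ are Lipschitz on $[-1,1]$. Their integrals are $0$ and $-1$, since $\lambda(\pm1)=0$ and $\int\lambda=1$. Hence the Riemann sums over $|v_i|\le1$ satisfy, uniformly in $y$,

$$\frac1k\sum\lambda'(v_i)=O\Big(\frac1k\Big),\qquad\frac1k\sum v_i\lambda'(v_i)=-1+O\Big(\frac1k\Big),\qquad\frac1k\sum|\lambda'(v_i)|=O(1).$$

Lemma 3.1 says that $1/D_i=g(y)/h-J(y)v_i+O(\rho/h)$. Substitution in (1.2) gives

$$J_n(y)=J(y)+O\Big(\frac{g(y)}{hk}+\frac{|J(y)|}{k}+\frac\rho h\Big).$$

Here $g$ is bounded, $J(y)=O(n^\delta)=O(1/h)$ by (3.4) and (3.1), and $1/k\le\rho$. The error is therefore $O(\rho/h)$, which is (3.6). ∎

*Remark 3.1.* Theorem 3.1 of Csörgő and Révész (1986), in which $\beta=1-\delta$, bounds the same supremum by

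$$O\big(C_{jn}\vee n^{1-3\alpha/2}(\log n)^{1/2}\big),\qquad j=1,2,3.$$

The $C_{jn}$ are bias terms involving, respectively, the modulus of continuity of $J$, the size of $J'$ and the size of $J''$. All three bounds follow at once from (3.6). Their Consequence 3.1 deduces (1.3) under the further assumption $\sup_{0<u<1}u(1-u)|J'(u)|<\infty$. By (3.6), that assumption can be omitted.

The two remaining consequences in their paper follow by essentially their own arguments. Write $\Delta_n$ for the supremum in (3.6).

**Consequence 3.1.** *Assume the conditions of Theorem 3.1 and $I(f)<\infty$. Let $\bar J_n$ equal $J_n$ on $T_n$ and zero elsewhere. Then $\int_0^1\bar J_n^{\,2}\to I(f)$ a.s.*

*Proof.* Almost surely,

$$\int_0^1(\bar J_n-J)^2\le\Delta_n^2+\int_{(0,1)\setminus T_n}J^2\to0,$$

and convergence in $L^2$ implies convergence of the norms. ∎

**Consequence 3.2.** *Assume the conditions of Theorem 3.1 and $|J'|\le K$ on $(0,1)$. Let $\hat J_n(y)=J_n(y^*)$, where $y^*$ is the point of $T_n$ nearest to $y$. Then*

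$$\int_0^1(\hat J_n-J)^2=O\big(n^{-2/5+2\varepsilon}\log n+n^{-3\delta}\big)\quad\text{a.s.}$$

*Proof.* We have $|\hat J_n(y)-J(y)|\le\Delta_n+K|y-y^*|$. Square and integrate, using (3.6) and $\int_0^1(y-y^*)^2\,dy=\tfrac23n^{-3\delta}$. ∎

*Remark 3.2.* In Lemma 3.1 the linear term of (3.5) integrates exactly, so the bias is of second order. At a fixed quantile this is the familiar advantage of a central spacing (cf. Siddiqui, 1960; Bloch and Gastwirth, 1968). The idea of controlling a nearest neighbour density estimate to order $\rho$, and then losing a factor $1/h$ in differentiation, is that of Csörgő and Révész (1986). The simplification here comes from expanding every spacing in the window about the same non-random point $y$. This treats the bias and the random error together, and Lemma 2.1 is then sufficient.
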